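# The Cost of Separating the Linear Part in Partially Linear Reduced-rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a regression function into a linear part and a nonlinear part with the fewest possible indices requires a convention. Chan, Li and Tong (2004) used orthogonality and asked about alternatives. For independent observations with normal errors, we give lower bounds for estimating the linear part that hold under every convention.

At a linear model, the total asymptotic variance of a regular estimator is at least the total error variance times a variational constant of the design. This bound equals the least squares variance only for elliptical designs. For bounded covariates and sufficiently smooth links it is attained, uniformly over the unknown ranks.

We then drop regularity. Suppose that the design is known and log-concave, the signal is no stronger than the noise, the number of factors is fixed, and any number of indices below the covariate dimension $n$ is allowed. With $T\ge n$ observations, the minimax risk under the best convention is of the order of the squared perimeter of the design density divided by $T$, with constants free of $n$. For independent standardized uniform covariates this is $n^2/T$, against $n/T$ for linear regression. With boundedly many indices that risk falls to $O(n\log n/T)$, but regular estimators still pay $n^2/T$.

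## 1 Introduction

The Partially Linear Reduced-rank Regression (PLRR) model of Chan, Li and Tong (2004) lets a vector response load on factors of the form $DX+f(BX)$. Moving as much as possible into the linear term lowers the dimension of the smoothing problem. It does not determine $D$, because a linear function of $BX$ can be placed in either term. The ambiguity is absent if the two terms are given separate covariates (Wang et al., 2010). Chan, Li and Tong instead imposed $DB^\top=0$, in the manner of Xia et al. (1999). They studied the asymptotic normality of an estimator of $D$ and interpreted its entries in a pollution study. They closed by asking whether the decomposition could be made in other ways.

There is a statistical reason to want another way. Under orthogonality, an arbitrarily weak nonlinearity can change $D$ by a fixed amount, so no estimator is uniformly consistent. We ask how much can be gained by changing the convention. This differs from the usual minimax problem, since the statistician chooses the *parameter* as well as the estimator. A lower bound must cover all admissible parameters, including those that are nonlinear in the regression function and tailored to the design.

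Two candidates come from the literature on index models. The least squares slope respects the index structure when the design is elliptical (Li and Duan, 1989; Eaton, 1986). The underlying linearity condition holds approximately for most directions in high dimension (Hall and Li, 1993), which might suggest that a general design costs little. Weighted averages of the gradient respect the index structure without ellipticity (Stoker, 1986; see also Dalalyan et al., 2008).

The closest earlier work is that of Newey and Stoker (1993), who derived efficiency bounds for weighted average derivatives and studied the choice of weights in index models. Hines et al. (2023) optimized the weight for the derivative in one coordinate. Those results take the form of the parameter as given. We know of no earlier lower bound that holds over all decompositions.

We give two such bounds, both for normal errors.

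- The first is exact and concerns regular estimators. It applies as soon as one nonlinear index is allowed.
- The second concerns all estimators in finite samples. For known log-concave designs, bounded signal and an unrestricted number of indices, it shows that the risk is governed by the perimeter of the design density.

For independent uniform covariates, both bounds exceed the least squares variance by a factor proportional to the dimension.

In §2 we define decomposition rules and describe an estimator. The two bounds and their attainment are stated in §3. Uniform covariates, including the case of few indices, are treated in §4, and §5 concludes. Proofs are in the appendices.

## 2 Decomposition Rules and an Estimation Method

The PLRR model is
$$Y_t=C\{DX_t+f(BX_t)\}+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $C$, $D$ and $B$ are $m\times r_1$, $r_1\times n$ and $r_2\times n$ matrices, and the leading square block of $C$ is the identity. The decomposition concerns only the factors, so we work with
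$$Y_t=\mu(X_t)+\epsilon_t,\qquad \mu(x)=Dx+f(Bx)\in\mathbb R^{r_1},\qquad \operatorname{Cov}(\epsilon_t)=\Omega. \tag{2}$$

The first $r_1$ responses in (1) satisfy (2), so our upper bounds apply to (1) with $C$ unknown. If the errors in (1) are $N(0,\Sigma)$ and $C,\Sigma$ are revealed, sufficiency reduces (1) to (2) with $\Omega=(C^\top\Sigma^{-1}C)^{-1}$. Our lower bounds apply to (1) with that $\Omega$. Statements of sharpness refer to (2).

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\sigma^2$ for the largest eigenvalue of $\Omega$. From now on $c$ and $C$ denote positive absolute constants.

**Condition 1:**

(i) The observations are i.i.d. and $n\ge2$. The law $P$ of $X$ has a density $p$ and finite second moments. The error is independent of $X$ and has mean zero, and $\Omega$ is positive definite.

(ii) The error is normal.

For a continuous $\mu\in L^2(P)$ on $\mathbb R^n$, let $N(\mu)$ be the set of $v$ for which there is a constant vector, written $\partial_v\mu$, such that
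$$\mu(x+sv)=\mu(x)+s\,\partial_v\mu\qquad\text{for all }x,s.$$
This set is a subspace, and the smallest possible number of nonlinear indices is $r_2(\mu)=n-\dim N(\mu)$. The function $\mu(x)-Dx$ depends on only $r_2(\mu)$ indices exactly when
$$Dv=\partial_v\mu\qquad\text{for all }v\in N(\mu). \tag{3}$$
A **decomposition rule** is any map $\mu\mapsto D(\mu)$ that satisfies (3). It may depend on $P$, and it need not be linear or continuous.

The orthogonality rule sets $D(\mu)v=0$ for $v\perp N(\mu)$. Take $\mu_\delta(x)=D_0x+\delta e\cos(\xi^\top x)$, with unit vectors $e,\xi$ and $D_0\xi\ne0$. The rule gives $D_0$ at $\delta=0$ and $D_0(I-\xi\xi^\top)$ otherwise. Under Condition 1 and for fixed $T$, the law of the sample is continuous in $\delta$ in total variation. Hence this parameter cannot be estimated uniformly consistently.

To obtain better rules, let $\mathcal W$ be the set of possibly signed weights $w\in W^{1,1}(\mathbb R^n)$ such that $\int w=1$, $\nabla w=0$ almost everywhere on $\{p=0\}$, and
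$$J(w)=\int_{\{p>0\}}|\nabla w|^2/p<\infty .$$
Put $S_w=-\nabla w/p$, so that $J(w)=E|S_w(X)|^2$, and define the weighted average derivative
$$D_w(\mu)=-\int\mu\,\nabla w^\top=E\{\mu(X)S_w(X)^\top\}. \tag{4}$$

**Proposition 2.1** *Assume Condition 1(i). For $S\in L^2(P;\mathbb R^n)$ the following are equivalent.*

*(a) The map $\mu\mapsto E\{\mu(X)S(X)^\top\}$ is a decomposition rule.*

*(b) $ES(X)=0$, $E\{S(X)X^\top\}=I$, and $E\{v^\top S(X)e^{i\xi^\top X}\}=0$ whenever $v\perp\xi$.*

*(c) $S=S_w$ for some $w\in\mathcal W$.*

The step from (b) to (c) is a version of a fact from tomography: a vector field whose integrals along all lines vanish is a gradient (Sharafutdinov, 1994). Since (b) describes a closed affine subset of $L^2(P;\mathbb R^n)$, the constant
$$J_*=\inf_{w\in\mathcal W}J(w) \tag{5}$$
is attained at a unique $w_*$ if $\mathcal W$ is nonempty. Otherwise we set $J_*=\infty$.

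The matrix $D_w(\mu)$ can be estimated without estimating $B$, $p$ or the ranks. Fix $1\le r\le n-1$ and $\beta,L>0$. Let $\mathcal F$ consist of the scalar functions $d^\top x+f(Bx)$ with $|d|\le L$, $BB^\top=I_r$ and Hölder norm $\|f\|_{C^\beta}\le L$. Choose $\hat\gamma_1,\dots,\hat\gamma_T\in\mathbb R^n$ to minimize
$$\frac1T\sum_t|\gamma_t|^2+T\,b(\gamma)^2,\qquad b(\gamma)=\sup_{\phi\in\mathcal F}\Big|\frac1T\sum_t\gamma_t\phi(X_t)+\int\phi\nabla w\Big|, \tag{6}$$
and set $\hat D_w=T^{-1}\sum_tY_t\hat\gamma_t^\top$. This is a minimax linear estimator of the kind studied by Hirshberg and Wager (2021). Its role here is to show that our first bound is sharp.

## 3 Lower Bounds and Their Attainment

### 3.1 Asymptotic Variance of Regular Estimators

Fix a linear function $\mu_0(x)=D_0x$ and consider the alternatives
$$\mu_T=\mu_0+T^{-1/2}e\,\phi, \tag{7}$$
where $e\in\mathbb R^{r_1}$ and $\phi$ is a coordinate function, $\cos(\xi^\top x)$ or $\sin(\xi^\top x)$. Each $\mu_T$ is infinitely differentiable and has at most one nonlinear index.

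An estimator $\hat D$ is **regular** for a rule $D(\cdot)$ if $\sqrt T\{\hat D-D(\mu_T)\}$ has one and the same limit law $\mathcal L$ under every sequence (7). A limit theorem that holds locally uniformly at $\mu_0$ implies regularity.

**Theorem 3.1** *Assume Condition 1. For every decomposition rule and every regular estimator,*
$$\int|z|^2\,d\mathcal L(z)\ \ge\ J_*\operatorname{tr}\Omega. \tag{8}$$
*Moreover $J_*\ge\operatorname{tr}\{\operatorname{Cov}(X)^{-1}\}$, with equality if and only if $P$ is elliptically symmetric.*

**Condition 2:** $X$ is bounded, $\beta>r/2$ and $w\in\mathcal W$.

**Theorem 3.2** *Assume Conditions 1(i) and 2. Uniformly over all $\mu$ whose components lie in $\mathcal F$,*
$$\sqrt T\{\hat D_w-D_w(\mu)\}=\frac1{\sqrt T}\sum_t\epsilon_tS_w(X_t)^\top+o_P(1). \tag{9}$$
*The limit is normal with mean zero and total variance $J(w)\operatorname{tr}\Omega$. If $w=w_*$ and the rows of $D_0$ have norms less than $L$, then $\hat D_w$ is regular and attains (8).*

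We add three remarks.

1. The expansion (9) holds for every number of indices from $0$ to $r$, however weak the nonlinearity. For the smoothness $\beta=3$ assumed by Chan, Li and Tong, it permits $r\le5$. The best weight depends on $p$, but every $w\in\mathcal W$ gives a valid decomposition and a normal limit.

2. Least squares has total asymptotic variance $\operatorname{tr}\{\operatorname{Cov}(X)^{-1}\}\operatorname{tr}\Omega$. For every non-elliptical design, therefore, regular estimation pays a strictly positive price for the possibility of one nonlinear index, whatever the convention.

3. Let $P$ be uniform on a convex body $K$, and let $u$ solve $-\Delta u=1$ in $K$ with zero boundary values. Then $\mathcal W=\{w\in H_0^1(K):\int w=1\}$. Applying the Cauchy–Schwarz inequality to $1=\int\nabla w^\top\nabla u$ gives
$$w_*=u\Big/\!\int_Ku,\qquad J_*=\operatorname{vol}(K)\Big/\!\int_Ku. \tag{10}$$
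The integral $\int_Ku$ is the torsional rigidity of $K$.

### 3.2 Risk of Arbitrary Estimators

Regularity excludes most procedures that select ranks from the data. To cover them, define
$$R_r=\inf_{D(\cdot)}\ \inf_{\hat D}\ \sup_\mu\ E_\mu|\hat D-D(\mu)|^2. \tag{11}$$
The first infimum is over all decomposition rules. The second is over all estimators, which may use $p$ and $\Omega$. The supremum is over continuous $\mu$ with $r_2(\mu)\le r$ and $E|\mu(X)|^2\le\operatorname{tr}\Omega$.

**Condition 3:** The density $p$ is log-concave, and $T\ge n$.

The **perimeter** of such a density is
$$\operatorname{per}(p)=\int_0^\infty\operatorname{area}\big(\partial\{p>z\}\big)\,dz .$$
It equals $\int|\nabla p|$ when $p\in W^{1,1}(\mathbb R^n)$. For the uniform density on a convex body, it is the ratio of surface area to volume.

**Theorem 3.3** *Under Conditions 1 and 3,*
$$c\,\sigma^2\,\frac{\operatorname{per}(p)^2}{T}\ \le\ R_{n-1}\ \le\ 12\operatorname{tr}\Omega\ \frac{\operatorname{per}(p)^2}{T}, \tag{12}$$
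*and*
$$c\operatorname{per}(p)^2\le J_*\le3\operatorname{per}(p)^2. \tag{13}$$
*For $1\le r\le n-1$, if $p_E$ is the marginal density of $X$ on any subspace $E$ of dimension $r+1$, then $R_r\ge c\sigma^2\operatorname{per}(p_E)^2/T$.*

Again some remarks are in order.

1. Since $\operatorname{tr}\Omega\le r_1\sigma^2$, the two sides of (12) agree up to a factor that depends only on $r_1$. The upper bound uses a weighted average derivative. Thus, when $n-1$ indices are allowed, nonlinear rules and irregular estimators together gain at most such a factor over weighted average derivatives.

2. The lower bound uses functions $h_v$ that increase linearly in the direction $v$, yet change slowly in $L^2(P)$ as $v$ varies. By (3), every rule turns this family into a vector field of $v$ with a prescribed positive radial component. Such a field must vary quickly on average, and the data cannot follow it.

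3. For uniform densities on convex bodies, (13) is known, with explicit constants, as the torsion inequalities of Pólya (1960) and Makai (1962). See Prinari and Zagati (2024) for higher dimensions. Our upper bound applies Pólya's construction to each level set of $p$. Those inequalities concern only the variational problem (5), and do not give the lower bound in (12).

## 4 Independent Uniform Covariates

The simulations of Chan, Li and Tong use independent uniform covariates. We standardize them, so that least squares in a linear model has total asymptotic variance $n\operatorname{tr}\Omega$.

**Theorem 4.1** *Assume Condition 1, with $X$ uniform on $[-\sqrt3,\sqrt3]^n$. Then*
$$J_*\sim\frac{2n^2}{3\pi}\qquad(n\to\infty). \tag{14}$$
*For $T\ge n$ and $1\le r\le n-1$,*
$$c\,\sigma^2\,\frac{n+r^2}{T}\ \le\ R_r\ \le\ C\operatorname{tr}\Omega\ \frac{\min\{n^2,\ r^3n\log n\}}{T}. \tag{15}$$

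For fixed $\Omega$, the orders of $T$ times the squared error are as follows.

| Indices allowed | Regular estimators | All estimators |
|---|---|---|
| none | $n$ | $n$ |
| a fixed number $r\ge1$ | $n^2$ | between $n$ and $n\log n$ |
| a fixed fraction of $n$ | $n^2$ | $n^2$ |

With few indices, point estimation is thus almost as easy as in linear regression, while a locally uniform limit law costs a factor of order $n$. With many indices, every procedure pays that factor.

Intermediate orders also occur. Let the coordinates be independent with density proportional to $(1-x^2)_+^a$, for fixed $0<a<1$. The absolute score of each coordinate has tail of order $s^{-1-a}$, and $\operatorname{per}(p)$ is the mean length of the score vector. Its largest coordinate gives a lower bound of order $n^{1/(1+a)}$. Truncation at $s=n^{1/(1+a)}$ gives the matching upper bound $O\{(ns^{1-a})^{1/2}+ns^{-a}\}$. By Theorem 3.3, $R_{n-1}$ has order $n^{2/(1+a)}/T$.

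## 5 Conclusion

For bounded covariates and smooth links, orthogonality can be replaced by a convention under which the linear part has a uniform normal limit, provided $J_*<\infty$. With normal errors, the best possible total variance is $J_*\operatorname{tr}\Omega$. For known log-concave designs with an unrestricted number of indices, the same quantity governs the minimax risk over all conventions and estimators.

Several questions remain. The bounds in (15) do not match for intermediate $r$, and (12) leaves open the dependence on $r_1$. The finite-sample upper bounds use the design density, and the estimator for few indices searches over subspaces, with no claim of computational efficiency. We have not treated dependent observations.

## A Proof of Proposition 2.1

Applying (3) to constants, coordinate functions, $\cos(\xi^\top x)$ and $\sin(\xi^\top x)$ shows that (a) implies (b).

Conversely, assume (b) and fix a unit vector $v\in N(\mu)$. Let $\Pi$ be the projection onto $v^\perp$. Uniqueness of Fourier transforms on $v^\perp$ gives $E\{v^\top S(X)\mid\Pi X\}=0$. Since $\mu(x)=\mu(\Pi x)+(v^\top x)\partial_v\mu$, with both terms in $L^2(P)$, we get $E\{\mu(X)S(X)^\top\}v=\partial_v\mu$. This is (a).

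Put $F=Sp$ and $\hat F(\xi)=\int e^{i\xi^\top x}F(x)\,dx$. By the Cauchy–Schwarz inequality, $\int(1+|x|)|F|<\infty$, so $\hat F$ is continuously differentiable. Under (c), $\hat F(\xi)=i\xi\hat w(\xi)$, where $\hat w$ is continuous and $\hat w(0)=1$. This formula and its derivative at zero give (b).

Under (b), $\hat F(\xi)=i\xi a(\xi)$ for a scalar function $a$ that is bounded near zero and continuously differentiable away from zero. The function $G(x)=x^\top F(x)$ is integrable, with $\int G=n$ and $\hat G=na+\xi^\top\nabla a$. Define
$$w(x)=\int_1^\infty s^{-1}G(sx)\,ds .$$
Then $w\in L^1$ and $\int w=1$. For $\xi\ne0$,
$$\hat w(\xi)=\int_0^1s^{n-1}\hat G(s\xi)\,ds=\int_0^1\frac{d}{ds}\{s^na(s\xi)\}\,ds=a(\xi).$$
Hence $F=-\nabla w$, which proves (c). $\square$

## B Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1:** The passage from regularity to a covariance identity follows the idea of van der Vaart (1991). We use it only in the directions where (3) prescribes the rule, so no differentiability of the rule is needed.

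We may assume that $\mathcal L$ has a finite second moment. After rotating the response, we may also assume that $\Omega=\operatorname{diag}(\sigma_j^2)$. Fix $j$, and let $Z_T\in\mathbb R^n$ be the transposed $j$th row of $\sqrt T(\hat D-D_0)$. Note that (3) forces $D(\mu_0)=D_0$.

Let $\Phi$ consist of the functions $\phi$ in (7) with rational $\xi$. It is countable, and its span is dense in $L^2(P)$. Put
$$\Lambda_T(\phi)=T^{-1/2}\sigma_j^{-2}\sum_t\phi(X_t)\epsilon_{tj}.$$
Under $\mu_0$, along a subsequence, $(Z_T,\{\Lambda_T(\phi)\}_{\phi\in\Phi})$ converges in law to some $(Z,\{\Lambda(\phi)\})$. The process $\Lambda$ is centered Gaussian with covariance $\sigma_j^{-2}E(\phi\phi')$, and it extends linearly to $L^2(P)$.

Take $\phi\in\Phi$, $v\in N(\phi)$ and $s\in\mathbb R$, and let $e_j$ be the $j$th unit vector. For $\mu_T=\mu_0+sT^{-1/2}e_j\phi$, (3) gives
$$\sqrt T\,e_j^\top\{D(\mu_T)-D_0\}v=s\,\partial_v\phi .$$
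By regularity, $v^\top Z_T$ converges under $\mu_T$ to the law of $v^\top Z+s\,\partial_v\phi$.

The log likelihood ratio of $\mu_T$ to $\mu_0$ is $s\Lambda_T(\phi)-\frac12s^2\operatorname{Var}\Lambda(\phi)+o_P(1)$. Le Cam's third lemma identifies the same limit as the law of $v^\top Z$ tilted by the limiting likelihood ratio. Equating means,
$$E\big[v^\top Z\exp\{s\Lambda(\phi)-\tfrac12s^2\operatorname{Var}\Lambda(\phi)\}\big]=E(v^\top Z)+s\,\partial_v\phi .$$
As $Z$ is square integrable, we may differentiate at $s=0$, which gives
$$v^\top E\{Z\Lambda(\phi)\}=\partial_v\phi. \tag{B.1}$$

Let $(\phi_l)$ be an orthonormal basis of $L^2(P)$ and put $S=\sum_lE\{Z\Lambda(\phi_l)\}\phi_l$. The variables $\sigma_j\Lambda(\phi_l)$ are orthonormal, so Bessel's inequality gives $\sigma_j^2E|S|^2\le E|Z|^2$. Also $E(S\phi)=E\{Z\Lambda(\phi)\}$ for all $\phi\in L^2(P)$.

By (B.1), $S$ satisfies Proposition 2.1(b) for rational $\xi$, and hence for all $\xi$ by continuity. Therefore $E|Z|^2\ge\sigma_j^2J_*$. Summing over $j$ proves (8).

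For the last assertion, let $\Gamma=\operatorname{Cov}(X)$ and $S_0(x)=\Gamma^{-1}(x-EX)$. Any $S$ satisfying (b) has projection $S_0$ on the affine functions, so
$$E|S|^2=\operatorname{tr}\Gamma^{-1}+E|S-S_0|^2 .$$
Thus $J_*\ge\operatorname{tr}\Gamma^{-1}$, with equality exactly when $S_0$ satisfies (b). If $\chi$ is the characteristic function of $X-EX$, this means that $\nabla\chi(\xi)$ is always a multiple of $\Gamma\xi$. Equivalently, $\chi$ is constant on each ellipsoid $\{\xi^\top\Gamma\xi=s\}$, which is elliptical symmetry. This last step is the characterization of Eaton (1986). $\square$

**Proof of Theorem 3.2:** Write $S=S_w$ and let $P_T$ be the empirical measure. On the bounded support of $P$, the supremum-norm entropy of $\mathcal F$ at radius $\eta$ is $O\{\eta^{-r/\beta}+\log(1/\eta)\}$. Its square root is integrable at zero. We use the maximal inequality which bounds $E\sup\sqrt T|P_T-P|$ over a class by a constant times its $L^2$ bracketing integral, taken up to the norm of an envelope. For both facts see van der Vaart (1998, Example 19.9 and Corollary 19.35).

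Partition the support, up to a null set, into finitely many cells $A$ of positive probability and small diameter. Let $\bar\phi$ be the conditional mean of $\phi$ given the cell. Define
$$\kappa(x)=\frac{(P_T-P)(S1_A)}{P(A)}\quad(x\in A),\qquad \gamma_t^\circ=S(X_t)-\kappa(X_t).$$
Since $P(\kappa\phi)=(P_T-P)(S\bar\phi)$,
$$P_T(\gamma^\circ\phi)-P(S\phi)=(P_T-P)\{S(\phi-\bar\phi)\}-(P_T-P)(\kappa\phi).$$

For a fixed partition, $\sup|\kappa|=O_P(T^{-1/2})$, and the last term is $O_P(T^{-1})$ uniformly over $\mathcal F$. The map $\phi\mapsto\bar\phi$ contracts the supremum norm, so the bracketing numbers of $\{S(\phi-\bar\phi)\}$ have a bound free of the partition. By equicontinuity of $\mathcal F$, the envelope of that class tends to zero in $L^2(P)$ as the cells shrink. The maximal inequality then makes the first term an arbitrarily small multiple of $T^{-1/2}$. Consequently
$$P_T|\hat\gamma|^2+Tb(\hat\gamma)^2\le J(w)+o_P(1). \tag{B.2}$$

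In particular $P_T(\hat\gamma\phi)\to P(S\phi)$ in probability for each $\phi$ in the span of $\mathcal F$. This span contains the trigonometric functions and is dense in $L^2(P)$. As $P_T|\hat\gamma|^2=O_P(1)$, the Cauchy–Schwarz inequality extends the convergence to all $\phi\in L^2(P)$. Hence $P_T(\hat\gamma^\top S)\to J(w)$, and (B.2) yields
$$P_T|\hat\gamma-S|^2+Tb(\hat\gamma)^2=o_P(1).$$

The remainder in (9) has norm at most
$$\sqrt{r_1T}\,b(\hat\gamma)+\Big|T^{-1/2}\sum_t\epsilon_t\{\hat\gamma_t-S(X_t)\}^\top\Big| .$$
This bound does not involve $\mu$. Given the covariates, its second term has mean square $\operatorname{tr}\Omega\cdot P_T|\hat\gamma-S|^2$. This proves (9). The remaining assertions follow from the central limit theorem, because the components of (7) eventually lie in $\mathcal F$. $\square$

## C Proof of Theorem 3.3

Write $\rho=\operatorname{per}(p)$. We use three standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). Log-concave densities decay at least exponentially. Surface area is monotone under inclusion of convex sets.

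**Upper bounds.** Let $K_z=\{p>z\}$, and let $d_z(x)$ be the distance from $x$ to the complement of $K_z$. The sets $\{d_z>s\}$ are convex subsets of $K_z$. By the coarea formula, every $\psi\ge0$ therefore satisfies
$$\int_0^\infty\!\!\int_{K_z}\psi(d_z(x))\,dx\,dz\le\rho\int_0^\infty\psi(s)\,ds. \tag{C.1}$$

Put $\varphi(s)=1-(1-\rho s)_+^2$ and $w_0(x)=\int_0^\infty\varphi(d_z(x))\,dz$. Taking $\psi=1-\varphi$ in (C.1) gives $\int w_0\ge2/3$. Also
$$|\nabla w_0(x)|\le\int_0^{p(x)}\varphi'(d_z(x))\,dz\le2\rho\,p(x).$$
The Cauchy–Schwarz inequality and (C.1) with $\psi=\varphi'^2$ give $\int|\nabla w_0|^2/p\le4\rho^2/3$. So $w=w_0/\int w_0$ lies in $\mathcal W$, with $J(w)\le3\rho^2$ and $|S_w|\le3\rho$.

The estimator $T^{-1}\sum_tY_tS_w(X_t)^\top$ is unbiased for $D_w(\mu)$. Its risk is at most $(3\operatorname{tr}\Omega+9E|\mu|^2)\rho^2/T$. This proves the upper bounds in (12) and (13).

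**Lower bounds.** We first replace $p$ by a density with a bounded score.

*Claim 1: There is a smooth positive log-concave density $q$ with*
$$p\le4q,\qquad|\nabla\log q|\le2\rho,\qquad\rho/4\le\operatorname{per}(q)\le2\rho .$$

*Proof:* Let $p_s(x)=\sup_{|y-x|\le s}p(y)$, which is jointly log-concave in $(x,s)$. Then $V(s)=\int p_s$ is finite and log-concave, with $V(0)=1$. Steiner's formula applied to the sets $K_z$ gives $V'(0+)=\rho$. Hence $V(s)\le e^{\rho s}$.

The function $q_0(x)=\sup_yp(y)e^{-2\rho|x-y|}$ is log-concave and dominates $p$, and $\log q_0$ is $2\rho$-Lipschitz. Since $p_s$ increases with $s$,
$$q_0\le\int_0^\infty2\rho e^{-2\rho s}p_s\,ds,\qquad\text{so that}\qquad\int q_0\le2 .$$

Convolve $q_0/\int q_0$ with a centered normal density and call the result $q$. Convolution preserves log-concavity and the Lipschitz bound on the logarithm. That bound also gives $q\ge q_0/4$ if the normal variance is small enough. Monotonicity of surface area gives $\operatorname{per}(q)\ge\rho/4$. Finally, $\operatorname{per}(q)=\int|\nabla q|\le2\rho$. $\square$

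For $v\ne0$ put $\|v\|_q=\int|v^\top\nabla q|$. Let $X'$ have density $q$. Given $X'=x$, let the real variable $\Theta$ have density proportional to $\theta\mapsto q(x+\theta v)$.

*Claim 2: $E\Theta^2\le16\|v\|_q^{-2}$ and $E\Theta^4\le768\|v\|_q^{-4}$.*

*Proof:* We use a covariogram argument familiar in convex geometry (Gardner and Zhang, 1998). The function
$$O(s)=\int\min\{q(x),q(x+sv)\}\,dx=1-\frac12\int|q(x+sv)-q(x)|\,dx$$
is log-concave, with $O(0)=1$ and $O'(0+)=-\|v\|_q/2$. Thus $O(s)\le\exp(-s\|v\|_q/2)$ for $s\ge0$.

Given the line $X'+\mathbb Rv$, the points $X'$ and $X'+\Theta v$ are independent. Their coordinates along the line have a common log-concave density $g$. Since $g(\theta+s)/g(\theta)$ decreases in $\theta$, the integral $\int\min\{g(\theta),g(\theta+s)\}\,d\theta$ equals the mass of $g$ outside some interval of length $s$. If $|\Theta|>s$, one of the two points lies outside that interval. Averaging over lines gives $\Pr(|\Theta|>s)\le2O(s)$. Integrating this tail bound proves the claim. $\square$

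Define
$$a(v)=\min(\|v\|_q,\rho),\qquad\bar\theta_v(x)=E(\Theta\mid X'=x),\qquad h_v=-a(v)^2\bar\theta_v .$$
The function $\bar\theta_v(x)$ is smooth in $(x,v)$ for $v\ne0$, because each derivative of $q$ is bounded by a multiple of $q$.

*Claim 3: For $v\neq0$ we have $v\in N(h_v)$, $\partial_vh_v=a(v)^2$ and $\|h_v\|_{L^2(P)}\le8\rho$. The map $v\mapsto h_v$ is Lipschitz into $L^2(P)$, and its gradient in the parameter $v$, written $\dot h_v$, satisfies*
$$\{E|\dot h_v(X)|^2\}^{1/2}\le144\rho\qquad\text{for almost every }v. \tag{C.2}$$
*If $v\sim N(0,I_n)$, then $Ea(v)^2\ge c\rho^2$.*

*Proof:* The identity $\bar\theta_v(x+sv)=\bar\theta_v(x)-s$ gives the first two assertions. Claim 2 and $p\le4q$ give the bound on $h_v$.

Differentiating the ratio of integrals that defines $\bar\theta_v$ gives
$$\nabla_v\bar\theta_v(x)=\operatorname{Cov}\{\Theta,\ \Theta\,\nabla\log q(x+\Theta v)\mid X'=x\}.$$
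Its norm is at most $2\rho E(\Theta^2\mid X'=x)$. Since $a$ is $2\rho$-Lipschitz,
$$|\dot h_v(x)|\le4\rho\,a(v)|\bar\theta_v(x)|+2\rho\,a(v)^2E(\Theta^2\mid X'=x).$$
By Claim 2, the right side has $L^2(q)$ norm at most $16\rho+56\rho$. Using $p\le4q$ gives (C.2). The same bound holds for derivatives along segments that avoid zero, which gives the Lipschitz property.

For standard normal $v$, we have $E\|v\|_q=\sqrt{2/\pi}\operatorname{per}(q)$. Minkowski's inequality gives $E\|v\|_q^2\le\operatorname{per}(q)^2$. The Paley–Zygmund inequality and Claim 1 now give the last assertion. $\square$

Let $e$ be a unit eigenvector of $\Omega$ with eigenvalue $\sigma^2$, and set
$$\mu_v=\tau h_ve,\qquad\tau=\frac{\sigma\sqrt n}{8\rho\sqrt T}.$$
Then $r_2(\mu_v)\le n-1$ and $E|\mu_v|^2\le\sigma^2n/T\le\operatorname{tr}\Omega$, so these functions are allowed in (11).

Take any rule and estimator with maximal risk $R^2<\infty$. Put $\hat d=\hat D^\top e$ and $m(v)=E_{\mu_v}\hat d$. The variance and squared bias of $\hat d$ are at most $R^2$, and (3) gives $e^\top D(\mu_v)v=\tau a(v)^2$. Hence
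$$E_{\mu_v}|\hat d-m(v)|^2\le R^2,\qquad v^\top m(v)\ge\tau a(v)^2-R|v|. \tag{C.3}$$
The rule plays no further part in the argument.

We next check that $m$ grows at most linearly. The Kullback–Leibler divergence between the samples under $\mu_v$ and $\mu_{v'}$ is $T\tau^2\|h_v-h_{v'}\|_{L^2(P)}^2/(2\sigma^2)$. By Claim 3, their total variation distance is at most $1/3$ whenever $|v-v'|$ is below a fixed positive number. Chebyshev's inequality then gives $|m(v)-m(v')|\le4R$, and linear growth follows.

Now draw $v\sim N(0,I_n)$ and generate the sample from $\mu_v$. The score of the sample with respect to $v$ is
$$\ell=\frac{\tau}{\sigma^2}\sum_t(e^\top\epsilon_t)\,\dot h_v(X_t).$$
It has mean zero given $v$. By (C.2),
$$(E|\ell|^2)^{1/2}\le144\rho\tau\sqrt T/\sigma=18\sqrt n .$$

We integrate by parts in $v$, as in the proof of the van Trees inequality (Gill and Levit, 1995). For fixed data the likelihood is bounded in $v$ and locally Lipschitz away from zero. The variables $|\hat d||v|$ and $|\hat d||\ell|$ are integrable, by (C.3) and the growth of $m$. Therefore
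$$E(v^\top\hat d)=E(\ell^\top\hat d)=E[\ell^\top\{\hat d-m(v)\}]\le18R\sqrt n .$$
On the other hand, (C.3) and Claim 3 give $E(v^\top\hat d)\ge c\tau\rho^2-R\sqrt n$. Together these imply $R\ge c\sigma\rho/\sqrt T$, which proves (12).

For (13), take $w\in\mathcal W$. By Proposition 2.1, $a(v)^2=v^\top E\{h_v(X)S_w(X)\}$. Averaging over normal $v$ and integrating by parts gives
$$c\rho^2\le E\{\dot h_v(X)^\top S_w(X)\}\le144\rho\,J(w)^{1/2}.$$

For the last assertion of the theorem, restrict to functions of the projection of $X$ on $E$. The responses and projected covariates are then sufficient, and a rule restricted to vectors in $E$ is a rule in dimension $r+1$. Apply (12) to the log-concave density $p_E$. $\square$

## D Proof of Theorem 4.1

**The constant $J_*$.** Let $H(s)$ be the average over $[-\sqrt3,\sqrt3]$ of the solution of $u_s=u_{xx}$ with initial value one and zero boundary values. The heat semigroup on a cube factorizes, so (10) gives
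$$J_*^{-1}=\int_0^\infty H(s)^n\,ds .$$
The function $H$ is decreasing and decays exponentially. The reflection principle gives $H(s)=1-2\sqrt{s/(3\pi)}+o(\sqrt s)$ as $s\to0$. Laplace's method then yields $J_*^{-1}\sim3\pi/(2n^2)$, which is (14).

**The lower bound.** The marginal on $r+1$ coordinates has perimeter $(r+1)/\sqrt3$, so Theorem 3.3 gives $R_r\ge c\sigma^2r^2/T$.

With $e$ as in Appendix C, consider next the linear functions $\mu(x)=e\,d^\top x$ for $d\in\{\pm\sigma/\sqrt T\}^n$. They are allowed in (11), and every rule gives $D(\mu)=ed^\top$. Samples from neighboring vertices have Kullback–Leibler divergence $2$. Assouad's lemma gives $R_r\ge c\sigma^2n/T$.

**The upper bound.** The bound of order $n^2$ follows from (12). It implies the other bound when $k=2r+2\ge n$, so assume $k<n$. Rescale the cube to $K=[-1,1]^n$. We treat one response at a time, using the same weight for each.

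Let $Z$ be the average of six independent copies of $X$, independent of $X$ itself. Put $\delta=1/(4k)$, and let $w$ be the density of $(1-2\delta)X+\delta Z$. It is twice continuously differentiable and supported in $(1-\delta)K$, so $w\in\mathcal W$.

For a subspace $E$ with orthogonal projection $\Pi_E$, define
$$M_E\psi(x)=\int_{E^\perp}\psi(x+y)\,dy,\qquad S_E=-\frac{M_E\nabla w}{M_Ep},$$
with $0/0=0$. Thus $S_E(X)$ is the conditional mean of $S_w(X)$ given $\Pi_EX$.

*Claim 4: If $\dim E\le k$, then $|S_E|\le Ck$ and $M_E|\nabla^2w|\le Ck^2n\,M_Ep$.*

*Proof:* Let $j=\dim E$ and let $g$ be the density of $\Pi_EX$. It is even and log-concave, so it is largest at zero. Note that $(1-2\delta)^{-j}\le2$.

If $u=(1-2\delta)y+\delta z$, log-concavity gives $g(u)\ge g(y)^{1-2\delta}g(z)^\delta g(0)^\delta$. Hence
$$g(y)\le g(u)\{g(0)/g(z)\}^\delta .$$
The function $g^{-2\delta}$ is convex, and $Z$ is an average of copies of $X$. Therefore
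$$E\{g(0)/g(\Pi_EZ)\}^{2\delta}\le\int g(0)^{2\delta}g(u)^{1-2\delta}\,du\le\int g((1-2\delta)u)\,du\le2 .$$

Let $p_\delta$ be the density of $(1-2\delta)X$, and for $\psi\ge0$ put $w_\psi(x)=E\{\psi(Z)p_\delta(x-\delta Z)\}$. The last two displays and the Cauchy–Schwarz inequality give
$$M_Ew_\psi\le3\{E\psi(Z)^2\}^{1/2}M_Ep. \tag{D.1}$$

The density $\nu$ of $Z$ is a product of identical splines that vanish to order five at $\pm1$. Its score has independent centered coordinates of finite variance. Thus, for a unit vector $u$,
$$\psi_1=|u^\top\nabla\nu|/\nu\qquad\text{and}\qquad\psi_2=|\nabla^2\nu|/\nu$$
have $L^2(\nu)$ norms at most $C$ and $Cn$, respectively. Since $|u^\top\nabla w|\le\delta^{-1}w_{\psi_1}$ and $|\nabla^2w|\le\delta^{-2}w_{\psi_2}$, the claim follows from (D.1). $\square$

*Claim 5: Let $E$ and $E'$ have the same dimension, at most $k$, and largest principal angle $\eta$. Then $\sup_K|S_E-S_{E'}|\le Cn^4\eta$.*

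*Proof:* Write $E_s=\exp(sA)E$ for $0\le s\le1$, where $A$ is skew-symmetric with operator norm $\eta$ and $E_1=E'$. By subdividing this path we may assume $\eta\le cn^{-5/2}$.

Fix $x\in K$. The planes $x+E_s^\perp$ are images of one another under rotations about $x$, and these rotations move each point of $K$ by at most $2\sqrt n\,\eta$. If no plane meets $(1-\delta)K$, then $S_{E_s}(x)=0$ for all $s$. Otherwise every plane meets $(1-\delta/2)K$.

In the latter case, contract one section $K\cap(x+E_s^\perp)$ by the factor $1-4\sqrt n\,\eta/\delta$, about one of its points in $(1-\delta/2)K$. The image lies in $(1-2\sqrt n\,\eta)K$, so the rotations carry it into each of the other sections. Comparing volumes in both directions gives
$$|M_{E_s}p(x)/M_Ep(x)-1|\le Cn^{5/2}\eta .$$
Differentiating under the integral and using Claim 4,
$$\Big|\frac d{ds}M_{E_s}\nabla w(x)\Big|\le2\sqrt n\,\eta\,M_{E_s}|\nabla^2w|(x)\le Cn^{7/2}\eta\,M_{E_s}p(x).$$
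These two bounds and $|S_E|\le Ck$ prove the claim. $\square$

Put $\hat d_E=T^{-1}\sum_tY_tS_E(X_t)$. Let $\zeta$ be the largest deviation of $\hat d_E$ from its mean, over all subspaces of dimension $r+1$ or $k$.

A volume argument for basis matrices shows that these subspaces have $\eta$-nets of size $(C/\eta)^{nk}$. By Claims 4 and 5, the functions $u^\top S_E$ with $|u|=1$ are bounded by $Ck$. Their supremum-norm entropy at radius $k\eta$, for $0<\eta\le1$, is at most $Cnk\log(Cn/\eta)$.

After symmetrization, and given the data, the corresponding process is sub-Gaussian for the metric $T^{-1}(\sum_tY_t^2)^{1/2}\|\cdot\|_\infty$. Dudley's entropy bound therefore gives
$$E\zeta^2\le C\,E(Y^2)\,k^3n\log n/T. \tag{D.2}$$

We select a subspace by pairwise comparison, in the spirit of Goldenshluger and Lepski (2009). Among subspaces of dimension $r+1$, choose $\hat E$ measurably to minimize the continuous criterion
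$$Q(E)=\max\{|\hat d_F-\hat d_E|:\ F\supset E,\ \dim F=k\}.$$

A scalar $\mu$ with $r_2(\mu)\le r$ is a function of $\Pi_{E_0}x$ for some $E_0$ of dimension $r+1$, since its linear part adds at most one index. For every $F\supseteq E_0$, the statistic $\hat d_F$ is unbiased for $D_w(\mu)^\top$. Hence $Q(\hat E)\le Q(E_0)\le2\zeta$. Taking $F$ of dimension $k$ that contains both $\hat E$ and $E_0$, we obtain
$$|\hat d_{\hat E}-D_w(\mu)^\top|\le Q(\hat E)+|\hat d_F-D_w(\mu)^\top|\le3\zeta .$$
The second moments of the responses sum to at most $2\operatorname{tr}\Omega$. Summing (D.2) over the responses completes the proof of (15). $\square$
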